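\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{algorithm,algorithmic,enumitem,cite}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\iv}[2]{\llbracket #1,#2\rrbracket}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{Exact Proximal Operators of Sorted Nonconvex Penalties\\ at the Cost of a Sort}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sorted nonconvex penalties select and group variables while shrinking them less than the sorted $\ell_1$ norm (SLOPE). Outside the weakly convex regime, their proximal operator is a nonconvex isotonic problem. Gagneux, Massias and Soubies described its local minimizers, gave a necessary condition for global optimality under a hypothesis on the weights, and proposed a heuristic, D-PAV, built on the Pool Adjacent Violators (PAV) algorithm. We characterize the \emph{global} minimizers for \emph{every} non-increasing sequence of weights: they are the shortest paths in a graph read off a single PAV pass. This yields an exact algorithm which, in dimension $p$, needs a sort and $O(p)$ scalar operations. It applies to sorted $\ell_q$, log-sum and MCP with any stepsize. We also determine when D-PAV is exact. It is exact on all inputs if and only if the hypothesis on the weights holds, and otherwise it fails on an open set of inputs. Finally, for sorted penalties built on an arbitrary concave function, $p(p+1)/2$ scalar minimizations over intervals suffice.
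\end{abstract}

\section{Introduction}

Many estimators in signal processing minimize a sum $g(\bx)+\Psi(\bx)$ over $\bx\in\R^p$, where $g$ measures the fit to the data and $\Psi$ is a penalty. Proximal algorithms access the penalty only through
\begin{equation}\label{eq:prox}
\prox_{\eta\Psi}(\by)=\argmin_{\bx\in\R^p}\ \tfrac12\|\bx-\by\|^2+\eta\Psi(\bx),
\end{equation}
with $\eta>0$ a stepsize. This paper is about \emph{sorted} penalties,
\begin{equation}\label{eq:pen}
\Psi(\bx)=\sum_{i=1}^p\psi(|x_{(i)}|;\lambda_i),\qquad |x_{(1)}|\ge\dots\ge|x_{(p)}|,\quad\lambda_1\ge\dots\ge\lambda_p\ge0 .
\end{equation}
The choice $\psi(z;\lambda)=\lambda z$ gives SLOPE \cite{bogdan,zeng}, whose proximal operator costs one sort and one pass of the PAV algorithm \cite{best}. Concave choices, such as the minimax concave penalty (MCP) \cite{zhang}, were studied in \cite{feng} as a way to reduce the bias of SLOPE.

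The closest work to ours is by Gagneux, Massias and Soubies \cite{gms}. They show that PAV solves \eqref{eq:prox} for weakly convex penalties and small stepsizes. For a nonconvex class containing $\ell_q$ ($0<q<1$) and log-sum, they characterize the local minimizers and prove that PAV finds one \cite[Thms.~IV.1, IV.2]{gms}. Under a further hypothesis on the weights, they place every global minimizer in a family that still ranges over the local minimizers of smaller problems \cite[Thm.~IV.3]{gms}. Their D-PAV algorithm examines part of this family. It never failed in their experiments, but they left its exactness open.

Nonconvex isotonic problems have also been treated in their own right. General losses can be handled to accuracy $\varepsilon$ by discretization \cite{bach,lim}, at cost $O(p/\varepsilon)$ on a chain \cite{lim}. Conditions weaker than convexity under which pooling, or its continuous analogue, remains exact are given in \cite{yu,ironing}. Cui et al.\ \cite{cui} meet a related nonconvex chain problem in prospect theory. They solve it globally by a dynamic program, which they note may be slow on large instances, and they prove stationarity for a faster PAV variant. To our knowledge, no earlier method solves the nonconvex problem of \cite{gms} exactly at the cost of the SLOPE proximal operator.

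\paragraph*{Contributions and Outline}
Section~\ref{sec:back} isolates the property on which everything rests: because the weights are sorted, the scalar objectives are ordered by curvature.

Section~\ref{sec:concave} treats \textbf{arbitrary concave functions}, with no smoothness, and reduces \eqref{eq:prox} to $p(p+1)/2$ scalar problems (Theorem~\ref{thm:clip}).

Section~\ref{sec:main} contains the main results. It treats \textbf{the nonconvex class of \cite{gms}, together with MCP}. We replace the necessary condition of \cite[Thm.~IV.3]{gms} by a necessary and sufficient one, with no hypothesis on the weights (Theorem~\ref{thm:char}). We then compute a global minimizer in $O(p)$ scalar operations after sorting (Theorem~\ref{thm:algo}). Last, we prove that the hypothesis of \cite{gms} is precisely the condition under which D-PAV is exact (Theorem~\ref{thm:dpav}).

The results are theoretical, and costs are counted in exact real arithmetic.

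\section{Background on the Sorted Proximal Problem}\label{sec:back}

\begin{hypothesis}[Ordered curvature]\label{hyp:1}
Each $\psi_i:=\psi(\cdot;\lambda_i):\R_+\to\R_+$ is lower semicontinuous with $\psi_i(0)=0$, and $\psi_i-\psi_{i+1}$ is concave for every $i<p$.
\end{hypothesis}

This holds whenever $\psi(\cdot;\lambda)=\lambda\psi_0$ with $\psi_0:\R_+\to\R_+$ concave and $\psi_0(0)=0$. It also holds for MCP: there $\psi_i'(z)=(\lambda_i-z/\gamma)_+$, so $\psi_i'-\psi_{i+1}'$ is non-increasing.

\subsection{Basic Properties}

Let $\K_p^+=\{\bx:x_1\ge\dots\ge x_p\ge0\}$. As in \cite[Sec.~II]{gms}, the rearrangement inequality lets us assume $\by\in\K_p^+$ and solve
\begin{equation}\label{eq:P}
\min_{\bx\in\K_p^+}F(\bx):=\sum_{i=1}^pF_i(x_i),\qquad F_i(z):=\tfrac12z^2-y_iz+\eta\psi_i(z).\tag{$P_p$}
\end{equation}
Restoring the original order and signs then gives a point of \eqref{eq:prox}. Constants have been dropped so that $F_i(0)=0$. We call $F(\bx)$ the \emph{cost} of $\bx$, and write $(P_k)$ for the problem on the first $k$ coordinates.

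The global minimizers form a non-empty compact set. The cone $\K_p^+$ is stable under the coordinatewise maximum $\vee$ and minimum $\wedge$, and
\begin{equation}\label{eq:mod}
F(\bx\vee\bx')+F(\bx\wedge\bx')=F(\bx)+F(\bx').
\end{equation}
By a classical argument \cite{topkis}, the set of minimizers is therefore stable under $\vee$. Its element with the largest sum of coordinates dominates all the others. We call it the \emph{greatest minimizer}.

\subsection{An Exchange Lemma}

A \emph{block} is a non-empty set of consecutive indices. We write $F_B=\sum_{i\in B}F_i$ and $\bar F_B=F_B/|B|$, both functions of one variable, and $F_{i:j}$ when $B=\iv{i}{j}$. The \emph{maximal blocks} of $\bx\in\K_p^+$ are the maximal blocks on which it is constant. By Hypothesis~\ref{hyp:1}, $F_j-F_i$ is convex for $i<j$. Averaging, $\bar F_C-\bar F_B$ is convex whenever $B$ precedes $C$.

\begin{lemma}[Exchange]\label{lem:ex}
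Assume Hypothesis~\ref{hyp:1}. Let a global minimizer $\bx$ be equal to $s$ on a block $B$ and to $t<s$ on a block $C$ that immediately follows $B$. Then $\Delta:=\bar F_C-\bar F_B$ is non-decreasing on $[s,\infty)$. If $\bx$ is the greatest minimizer, the right derivative of $\Delta$ is positive on $[s,\infty)$.
\end{lemma}

\begin{proof}
Lowering $\bx$ to $t$ on $B$ is feasible, so $F_B(s)\le F_B(t)$. Raising it to $s$ on $C$ is feasible, so $F_C(t)\le F_C(s)$, strictly if $\bx$ is the greatest minimizer. Hence $\Delta(t)\le\Delta(s)$, strictly in the latter case. Both claims follow from the convexity of $\Delta$.
\end{proof}

\section{Proximal Operator of Sorted Concave Penalties}\label{sec:concave}

With convex losses, adding a coordinate in front of an isotonic problem only clips the previous solution. This underlies dynamic programs such as \cite{rote}, and a related truncation principle holds for unimodal objectives \cite{tokarski}. We show that ordered curvature is enough for clipping, however many local minimizers the $F_i$ have.

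\begin{theorem}[Clipping]\label{thm:clip}
Assume Hypothesis~\ref{hyp:1}, and let $(v_{i+1},\dots,v_p)$ be any global minimizer of the problem on the indices $\iv{i+1}{p}$. Then the problem on $\iv{i}{p}$ has a global minimizer of the form
\begin{equation}\label{eq:clip}
(z,\ z\wedge v_{i+1},\ \dots,\ z\wedge v_p),\qquad z\ge0 .
\end{equation}
Consequently, \eqref{eq:P} is solved by $p(p+1)/2$ minimizations of a function $F_B$ over a closed interval.
\end{theorem}

\begin{proof}
The first claim is proved in Appendix~\ref{app:clip}. For the second, set $v_i=\infty$ and $v_{p+1}=0$. For $j\in\iv{i}{p}$ and $v_{j+1}\le z\le v_j$, the vector \eqref{eq:clip} costs $F_{i:j}(z)+\sum_{l>j}F_l(v_l)$. The best $z$ is thus found with $p-i+1$ scalar minimizations. Repeat for $i=p,\dots,1$.
\end{proof}

\begin{example}[Sorted capped $\ell_1$]
For $\psi(z;\lambda)=\lambda\min(z,\theta)$, each $F_B$ has two quadratic pieces, whose coefficients are read from prefix sums. The exact proximal operator then takes $O(p^2)$ arithmetic operations.
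\end{example}

\section{Proximal Operator of Sorted Penalties with Convex Derivative}\label{sec:main}

\begin{hypothesis}\label{hyp:2}
Hypothesis~\ref{hyp:1} holds, and each $\psi_i$ is continuous, non-decreasing, and has a convex derivative on $(0,\infty)$.
\end{hypothesis}

We assume this throughout the section. It covers every penalty satisfying \cite[Hyp.~IV.1]{gms}, in particular $\ell_q$ and log-sum. It also covers MCP, which is not of the form $\lambda\psi_0$ required there. The stepsize is arbitrary.

\subsection{The Scalar Case}

The derivative $f_B:=F_B'$ is convex on $(0,\infty)$ and tends to $+\infty$. Define
\[
\chi(B):=\sup\{z>0:f_B(z)\le0\},\qquad\sup\emptyset:=0 .
\]
For the penalties of \cite{gms}, this is the pooling rule of \cite[Thm.~IV.1]{gms}. We have $f_B>0$ on $(\chi(B),\infty)$, and $f_B(\chi(B))=0$ if $\chi(B)>0$. The next proposition puts the variation profile of \cite[Prop.~IV.1]{gms} in the form we need.

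\begin{proposition}[Scalar problems on an interval]\label{prop:scalar}
Let $J=[a,b]\subset\R_+$, and let $\pi$ be the projection of $\chi(B)$ onto $J$.
\begin{enumerate}[label=(\roman*)]
\item $\min_JF_B=\min\{F_B(a),F_B(\pi)\}$.
\item Suppose $\min_JF_B<c\le F_B(b)$, and let $d=\sup\{z\in J:F_B(z)<c\}$. Set $a'=\pi$ if $F_B(\pi)<c$, and $a'=a$ otherwise. Then $F_B<c$ on $[a',d)$, $F_B(d)=c$, and $F_B\ge c$ on $[d,b]$.
\end{enumerate}
\end{proposition}

\begin{proof}
The set $\{f_B\le0\}$ is empty or is an interval ending at $\chi(B)$. So $F_B$ is increasing and then non-increasing on $[a,\pi]$, and increasing on $[\pi,b]$, where any phase may be absent. This gives (i), and it gives (ii) when $F_B(\pi)<c$. Otherwise $F_B(a)<c$ by (i), and $\{z\in J:F_B(z)\ge c\}$ is an interval containing $[\pi,b]$, which gives (ii).
\end{proof}

A \emph{scalar operation} means an arithmetic operation or comparison, an evaluation of some $F_B(z)$, a computation of some $\chi(B)$, or a computation of the bracketed root $d$ in (ii). When $\psi(\cdot;\lambda)=\lambda\psi_0$, the function $F_B$ depends only on $|B|$, $\sum_By_i$ and $\sum_B\lambda_i$. Given prefix sums, each scalar operation is then a problem of constant size.

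\subsection{Finding Global Minimizers of the Proximal Problem}

\begin{definition}[PAV partition]
Start from singletons and repeatedly merge a block $B$ with the next block $C$, where $\chi(B)\le\chi(C)$. A partition $B_1,\dots,B_n$ reached in this way is a \emph{PAV partition} if the values $b_j:=\chi(B_j)$ are non-increasing. It is \emph{strict} if every merge had $\chi(B)<\chi(C)$. The \emph{PAV output} is the vector equal to $b_j$ on each $B_j$.
\end{definition}

The PAV algorithm of \cite{gms} produces a PAV partition. Its usual left-to-right implementation computes $\chi$ at most $2p-1$ times, once per singleton and once per merge. Set $b_{n+1}=0$ and
\[
I_j:=[b_{j+1},b_j],\qquad G_{ij}:=F_{B_{i+1}\cup\dots\cup B_j}\quad(0\le i<j\le n).
\]

\begin{definition}[Admissible vector]
A vector is \emph{admissible} if there are \emph{breakpoints} $0=j_0<\dots<j_r=n$ such that, for any two consecutive breakpoints $i<j$, it is constant on $B_{i+1}\cup\dots\cup B_j$ with a value in $I_j$.
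\end{definition}

The intervals $I_j$ are ordered, so admissible vectors belong to $\K_p^+$ however the values are chosen. The isotonic constraint thus no longer couples the segments. The least cost of an admissible vector is the length of a shortest path from $0$ to $n$ in the graph whose arcs $i\to j$, $i<j$, have length $\min_{I_j}G_{ij}$.

\begin{theorem}[Characterization of global minimizers]\label{thm:char}
Assume Hypothesis~\ref{hyp:2} and fix a PAV partition.
\begin{enumerate}[label=(\roman*)]
\item The greatest minimizer of \eqref{eq:P} is admissible. Hence every admissible vector of least cost is a global minimizer.
\item Suppose that the partition is strict and that no $f_B$ vanishes on a non-trivial interval. Then $\bx$ is a global minimizer if and only if it is admissible, with breakpoints that form a shortest path from $0$ to $n$, and its value on each arc $i\to j$ minimizes $G_{ij}$ over $I_j$.
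\end{enumerate}
\end{theorem}

The condition on $f_B$ in (ii) holds for $\psi(\cdot;\lambda)=\lambda\psi_0$ with $\psi_0''$ strictly increasing, as for $\ell_q$ and log-sum. Indeed, $f_B$ is then strictly convex, or affine with slope $|B|$.

\begin{proof}
Let $\bx$ be the greatest minimizer in case (i), and any global minimizer in case (ii). It suffices to show that $\bx$ is admissible.

\emph{Step 1: $\chi$ decreases across a jump of $\bx$.} Let $B,C,s,t$ be as in Lemma~\ref{lem:ex}. Slightly lowering $\bx$ on $B$ is feasible, so $f_B(s)\le0$ and $\chi(B)\ge s>0$. For $z>\chi(B)$, the lemma gives $f_C(z)/|C|\ge f_B(z)/|B|>0$. Hence $\chi(C)\le\chi(B)$. In case (i), the lemma also gives $f_C(\chi(B))>0$, so $\chi(C)<\chi(B)$.

\emph{Step 2: $\bx$ is constant on each $B_j$.} We use induction on the merges. Suppose that $B$ and $C$ are merged and that $\bx$ is constant on each. If the two values differed, Step~1 would contradict the merging rule, which is $\chi(B)\le\chi(C)$ in case (i) and $\chi(B)<\chi(C)$ in case (ii).

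\emph{Step 3: the values lie in the right intervals.} By Step~2, a maximal block of $\bx$ has the form $A=B_{i+1}\cup\dots\cup B_j$. Let $s$ be its value. If $s=0$, then $j=n$ and $s\in I_n$. Suppose $s>0$. Slightly lowering $\bx$ on $B_j$ is feasible, so $f_{B_j}(s)\le0$ and $s\le b_j$.

Moreover, $s$ is a local minimizer of $F_A$, so $f_A(s)=0$. If $s<\chi(A)$, convexity gives $f_A\le0$ on $[s,\chi(A)]$. Local minimality then forces $F_A$ to be constant on some $[s,s+\varepsilon]$. This contradicts the choice of $\bx$ in case (i), and the assumption on $f_A$ in case (ii). Thus $s=\chi(A)$. If $j<n$, Step~1 applied to $A$ and $B_{j+1}$ gives $b_{j+1}\le s$. In all cases $s\in I_j$.
\end{proof}

In words, no PAV merge ever has to be undone. What PAV can miss is a further merge of correctly ordered blocks, a possibility already pointed out in \cite{gms}.

\subsection{A Segmented PAV Algorithm (S-PAV)}

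By Proposition~\ref{prop:scalar}(i), the shortest path can be found in $O(n^2)$ scalar operations. Algorithm~\ref{alg} needs only $O(n)$. It keeps a stack of \emph{pieces} $(J,h)$, with the rightmost interval on top. A piece means that a segment with value in the closed interval $J$ is to start at breakpoint $h$. Candidate stacks \cite{galil} and functional pruning \cite{hocking} are standard in dynamic programming. The point specific to our problem is that each breakpoint needs only one piece.

\begin{algorithm}[ht]
\caption{S-PAV}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\by\in\K_p^+$
\STATE Compute a PAV partition $B_1,\dots,B_n$ and its values $b_1,\dots,b_n$; set $b_{n+1}\gets0$
\STATE $D_0\gets0$; push $([0,b_1],0)$ on an empty stack
\FOR{$j=1,\dots,n$}
\STATE Pop all pieces whose left endpoint exceeds $b_{j+1}$
\STATE $D_j\gets$ minimum of $D_h+G_{hj}(z)$ over $z\in J\cap I_j$, where $(J,h)$ is a piece just popped or the top piece
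\STATE Record a minimizing pair $(h_j,z_j)$; shorten the top piece so that it ends at $b_{j+1}$
\WHILE{the stack is non-empty and its top piece $(J,h)$ satisfies $D_h+\min_JG_{hj}\ge D_j$}
\STATE Pop
\ENDWHILE
\IF{the stack is empty}
\STATE $d\gets0$
\ELSE
\STATE $d\gets\sup\{z\in J:D_h+G_{hj}(z)<D_j\}$ for the top piece $(J,h)$; shorten $J$ so that it ends at $d$
\ENDIF
\STATE Push $([d,b_{j+1}],j)$
\ENDFOR
\STATE From $j=n$ until $j=0$: set $\bx$ to $z_j$ on $B_{h_j+1}\cup\dots\cup B_j$, then $j\gets h_j$
\RETURN $\bx$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Exact proximal operator in linear time]\label{thm:algo}
Under Hypothesis~\ref{hyp:2}:
\begin{enumerate}[label=(\roman*)]
\item S-PAV returns a global minimizer of \eqref{eq:P} in $O(p)$ scalar operations.
\item A global minimizer can also be found without computing the roots $d$. This takes $O(p)$ computations of $\chi$, and $O(p\log p)$ evaluations, arithmetic operations and comparisons.
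\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:algo}. Part (ii) uses only the primitives that D-PAV already uses, and its cost is still of the order of the initial sort.

\begin{example}[Sorted $\ell_q$ and log-sum]
For $\ell_{1/2}$, the number $\chi(B)$ comes from a cubic equation in $\sqrt z$, and $d$ from a quartic one. S-PAV therefore consists of $O(p)$ closed-form steps. For $\ell_{2/3}$ and log-sum, $\chi$ has a closed form \cite[Sec.~IV-A]{gms}, so part (ii) needs no iterative solver.
\end{example}

\begin{example}[Sorted MCP]
Here $F_B$ is piecewise quadratic with knots $\gamma\lambda_l$. Prefix sums of $y_l$, $\lambda_l$ and $\lambda_l^2$ give any one of its pieces in constant time. Bisection over the knots locates a given point, the minimum of the convex function $f_B$ and then its last zero, or the sign change in Proposition~\ref{prop:scalar}(ii). Each scalar operation thus costs $O(\log p)$. The exact proximal operator takes $O(p\log p)$ arithmetic operations and square roots for every $\eta>0$, whereas \cite{gms} requires $\eta<\gamma$.
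\end{example}

\subsection{When Is D-PAV Exact?}

For $k\in\iv{0}{p}$, let $\bu^k$ be the PAV output for $(P_k)$, padded with zeros. D-PAV \cite{gms} returns the cheapest $\bu^k$. We count $\bu^0=\mathbf 0$ among the candidates, as does \cite[Thm.~IV.3]{gms}. In this subsection $\psi(\cdot;\lambda)=\lambda\psi_0$, where $\psi_0$ is continuous, concave and non-decreasing, vanishes at $0$, and has a convex derivative. We absorb $\eta$ into the weights and write $\bar\lambda_{i:k}$ for the mean of $\lambda_i,\dots,\lambda_k$.

Let $m(\lambda)$ be the least $m\ge0$ such that $z\mapsto z+\lambda\psi_0'(z)$ is non-decreasing on $(m,\infty)$. This convex function is strictly decreasing on $(0,m(\lambda)]$. Also let
\[
\kappa(z):=\frac{2\,(\psi_0(z)-z\psi_0'(z))}{z^2}=-2\int_0^1t\,\psi_0''(tz)\,dt,\qquad M(\lambda):=\sup\{z>0:\lambda\kappa(z)\ge1\},
\]
where $\psi_0''$ exists almost everywhere and is non-decreasing. The function $\kappa$ is continuous and non-increasing, and tends to $0$ at infinity. So for $z>0$, we have $z>M(\lambda)$ if and only if $\lambda\kappa(z)<1$. Both $m$ and $M$ are non-decreasing in $\lambda$. Direct computation gives
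\begin{equation}\label{eq:id}
F_l(z)-zf_l(z)=\tfrac12z^2\,(\lambda_l\kappa(z)-1).
\end{equation}

By \eqref{eq:id}, a stationary point $z>0$ of the scalar objective with weight $\lambda$ ties with $0$ exactly when $\lambda\kappa(z)=1$. When $\psi_0''$ is strictly increasing, $\kappa$ is strictly decreasing. Then $M(\lambda)$ is the jump of the scalar proximal operator, written $\rho^+(T(\lambda),\lambda)$ in \cite{gms}, and is zero if there is no jump. Hypothesis~IV.2 of \cite{gms} thus asks that $M(\bar\lambda_{i:k})\ge m(\bar\lambda_{i:j})$ for all $i\le j\le k$. By monotonicity, this is equivalent to
\begin{equation}\label{eq:W}
M(\bar\lambda_{i:p})\ge m(\lambda_i)\quad\text{for all }i\in\iv{1}{p}.\tag{W}
\end{equation}

\begin{theorem}[Exactness of D-PAV]\label{thm:dpav}
If \eqref{eq:W} holds, D-PAV returns a global minimizer of \eqref{eq:P} for every $\by\in\K_p^+$. If \eqref{eq:W} fails, there is a non-empty open subset of $\R^p$, contained in $\K_p^+$, on which no candidate $\bu^k$ is a global minimizer.
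\end{theorem}

The proof is in Appendix~\ref{app:dpav}. Its main step sums \eqref{eq:id} over a whole tail of the minimizer. This bounds the value of every nonzero block from below, while the argument of \cite{gms} controls the last block.

\begin{example}[Sorted $\ell_q$]
Here $m(\lambda)=(q(1-q)\lambda)^{1/(2-q)}$ and $M(\lambda)=(2(1-q)\lambda)^{1/(2-q)}$. So D-PAV is exact on all inputs if and only if
\[
\bar\lambda_{i:p}\ge\tfrac q2\,\lambda_i\quad\text{for all }i .
\]
This holds for linear (OSCAR) weights, since then $\bar\lambda_{i:p}\ge\lambda_i/2$. It holds for all weights if and only if $p\le2/q$. It fails for $q=1/2$, $p=100$ and $\lambda_i\propto i^{2/3}-(i-1)^{2/3}$, the setting of the regression experiment in \cite{gms}, because $\bar\lambda_{1:p}/\lambda_1=100^{-1/3}<1/4$. We do not claim that the inputs met in that experiment are affected.
\end{example}

\begin{example}[An explicit failure]
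Take $q=1/2$, $p=90$, weights $(60,0,\dots,0)$ and $\by=(19,1,\dots,1)$. The zeros of $f_1$ are $4$ and $9$, so PAV outputs $(9,1,\dots,1)$. For $k\ge1$, the candidate $\bu^k$ costs $49.5-(k-1)/2\ge5$, and D-PAV returns $\mathbf 0$. Yet $(1,\dots,1)$ costs $-3$. S-PAV returns the constant vector with value $\chi(\iv{1}{90})\approx0.835$.
\end{example}

\section{Conclusion}

The proximal operators of sorted $\ell_q$, log-sum and MCP can be computed exactly, for all weights and stepsizes, at the cost of a sort and a linear number of scalar operations. For $\ell_q$ and log-sum, D-PAV is always exact precisely under \eqref{eq:W}. Two questions remain. We do not know whether the quadratic count in Theorem~\ref{thm:clip} can be lowered for general concave functions. Also, sorted SCAD with knots depending on $\lambda_i$ does not satisfy Hypothesis~\ref{hyp:1} in general, and is not covered here.

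\appendices

\section{Proof of Theorem~\ref{thm:clip}}\label{app:clip}

We may take $i=1$. Let $\bx$ be a global minimizer on $\iv{1}{p}$. Both $(x_1,\bx_{2:p}\wedge\bv)$ and $\bx_{2:p}\vee\bv$ are feasible for their respective problems. By \eqref{eq:mod} and the optimality of $\bv$, the first is a global minimizer. So we may assume $x_l\le v_l$ for all $l\ge2$.

Let $\iv{1}{k}$ be the first maximal block of $\bx$, and $s$ its value. If $k=p$, then $\bx$ has the form \eqref{eq:clip}. Otherwise let $w=v_{k+1}$, $z=\max(s,w)$ and $\varphi=\bar F_{1:k}$. Since $v_l\ge z$ for $2\le l\le k$, the vector \eqref{eq:clip} is $(z,\dots,z,v_{k+1},\dots,v_p)$. Comparing $\bv$ with the feasible vector $(v_2,\dots,v_k,x_{k+1},\dots,x_p)$ gives
\[
\sum_{l>k}F_l(v_l)\le\sum_{l>k}F_l(x_l).
\]
It therefore suffices to prove $\varphi(w)\le\varphi(s)$ when $w>s$.

For $l>k$, let $\Delta_l=\sum_{j=k+1}^l(F_j-\varphi)$. Split $\iv{1}{l}$ into the maximal blocks $A_1=\iv{1}{k},A_2,\dots$ of $(x_1,\dots,x_l)$. All their values are at most $s$. By Lemma~\ref{lem:ex}, each $\bar F_{A_{a+1}}-\bar F_{A_a}$ is non-decreasing on $[s,\infty)$. By telescoping, so is each $\bar F_{A_a}-\varphi$, and hence so is $\Delta_l$.

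Let $t$ be the largest minimizer of $\varphi$ on the finite set $\{s\}\cup\{v_j:j>k,\ v_j>s\}$, whose maximum is $w$. Suppose $t<w$, and let $r>k$ be the last index with $v_r>t$. Replacing $v_{k+1},\dots,v_r$ by $t$ keeps $\bv$ feasible. Optimality of $\bv$ and summation by parts give
\[
0\ge\sum_{j=k+1}^r\big[F_j(v_j)-F_j(t)\big]=\sum_{j=k+1}^r\big[\varphi(v_j)-\varphi(t)\big]+\sum_{l=k+1}^r\big[\Delta_l(v_l)-\Delta_l(v_{l+1}\vee t)\big],
\]
with $v_{p+1}=0$. On the right, the first sum is positive by the choice of $t$, and the second is non-negative. This is a contradiction. Hence $t=w$ and $\varphi(w)\le\varphi(s)$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:algo}}\label{app:algo}

\subsection{A dominance inequality}

Both algorithms set $D_0=0$ and compute numbers of the form $D_j=D_h+G_{hj}(z)$, with $h<j$ and $z\in I_j$. By induction, $D_j$ is the cost of a non-increasing vector on $B_1\cup\dots\cup B_j$ whose entries are at least $b_{j+1}$. Backtracking recovers this vector. Put $G_{00}=0$ and $H_h:=D_h-G_{0h}$. Then
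\[
D_h+G_{hj}=H_h+G_{0j},\qquad\text{and}\qquad D_h+G_{hj}(z)\ge D_j\iff H_h(z)\ge H_j(z).
\]

Let $\bx$ be an admissible global minimizer, which exists by Theorem~\ref{thm:char}(i). Let $C_j$ be its cost on $B_1\cup\dots\cup B_j$. We prove $D_j\le C_j$ by induction along its breakpoints. At $j=n$, this shows that the output is optimal.

Let $i<j$ be consecutive breakpoints, let $s\in I_j$ be the value of $\bx$ between them, and assume $D_i\le C_i$. We claim that
\begin{equation}\label{eq:dom}
H_i\le H_h\ \text{ on }[s,b_{i+1}]\qquad\text{for every }h<i .
\end{equation}
Fix $z\in[s,b_{i+1}]$. Take the vector of cost $D_h$, follow it by $z$ on $B_{h+1}\cup\dots\cup B_i$, and then by the remaining entries of $\bx$. The result is feasible, because $b_{h+1}\ge z\ge s$. Optimality of $\bx$ gives $D_h+G_{hi}(z)\ge C_i\ge D_i$, which is \eqref{eq:dom}.

Since $C_j=C_i+G_{ij}(s)$, the induction step is complete once we show
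\begin{equation}\label{eq:goal}
D_j\le D_i+G_{ij}(s)=H_i(s)+G_{0j}(s).
\end{equation}

\subsection{Proof of (i)}

\emph{Invariant.} After iteration $k$, the pieces tile $[0,b_{k+1}]$ from bottom to top and have labels at most $k$. Moreover, there is a continuous function $E_k$ on this interval that equals $H_h$ on each piece $(J,h)$. This holds initially with $E_0=H_0$.

Assume it for $k-1$. The pieces used to compute $D_k$ cover $I_k$, so
\begin{equation}\label{eq:read}
D_k=\min_{I_k}\,(E_{k-1}+G_{0k}).
\end{equation}
In particular, $H_k\le E_{k-1}$ at $b_{k+1}$. The while loop removes top pieces on which $H_k\le E_{k-1}$ throughout. If it empties the stack, then $d=0$ and $E_k=H_k$. Otherwise the inequality holds from the right end of the top piece $J$ up to $b_{k+1}$, and fails somewhere in $J$. Proposition~\ref{prop:scalar}(ii) then applies to $G_{hk}$ with $c=D_k-D_h$, and gives $H_k(d)=E_{k-1}(d)$. In both cases the invariant is preserved. We have also shown the following.
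\begin{itemize}
\item $d$ is the least point of $[0,b_{k+1}]$ such that $H_k\le E_{k-1}$ on $[d,b_{k+1}]$.
\item $E_k=H_k$ on $[d,b_{k+1}]$ and $E_k=E_{k-1}$ on $[0,d)$. Hence $E_k\le E_{k-1}$ on $[0,b_{k+1}]$.
\end{itemize}

\emph{Correctness.} If $i=0$, then $E_i(s)=H_i(s)$. If $i\ge1$, then \eqref{eq:dom} shows that $d\le s$ at iteration $i$, so again $E_i(s)=H_i(s)$. As $s\le b_j$, it follows that $E_{j-1}(s)\le H_i(s)$. Now \eqref{eq:read} gives \eqref{eq:goal}.

\emph{Cost.} In total $n+1$ pieces are pushed. Each iteration examines the pieces it pops and at most two others, and computes at most one root. By Proposition~\ref{prop:scalar}(i), examining a piece takes $O(1)$ scalar operations. Together with PAV and backtracking, the total is $O(p)$.

\subsection{Proof of (ii)}

We attach labels to whole intervals $I_r$. Each index $r$ carries a label $h(r)$, initially $0$, and a tentative value $D'_r$, initially $+\infty$. Iteration $k=1,\dots,n$ is as follows.
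\begin{enumerate}
\item Set $D_k=\min\{D'_k,\ D_{h(k)}+\min_{I_k}G_{h(k)k}\}$.
\item Find the first $r>k$ such that $H_k\le H_{h(r)}$ fails somewhere on $I_r$. Take $r=n+1$ if there is none.
\item Give the label $k$ to the indices $k+1,\dots,r-1$. If $r\le n$, replace $D'_r$ by $\min\{D'_r,\ D_k+\min_{I_r}G_{kr}\}$.
\end{enumerate}
Minimizing pairs are recorded for backtracking.

\emph{Correctness.} Suppose $i\ge1$. The intervals $I_{i+1},\dots,I_{j-1}$ lie in $[s,b_{i+1}]$, so \eqref{eq:dom} gives $r\ge j$ at iteration $i$. If $r=j$, the update of $D'_j$ gives \eqref{eq:goal}. If $r>j$, or if $i=0$, the index $j$ carries the label $i$ at some time before iteration $j$. Later relabelings can only decrease $H_{h(j)}$ pointwise on $I_j$. So step~1 of iteration $j$ gives \eqref{eq:goal}.

\emph{Cost.} Store the runs of equal labels on a stack, with the smallest indices on top, and discard indices once they are processed. Each iteration pushes at most one run. Testing $H_k\le H_h$ on several consecutive intervals labelled $h$ is one minimization of $G_{hk}$ over their union. In step~2, we pop whole runs while they pass this test, and then bisect within the first run that fails. There are $O(n)$ pops in total. Each bisection concerns a single function $G_{hk}$. By Proposition~\ref{prop:scalar}(i), it needs one value of $\chi$ and $O(\log n)$ evaluations.\hfill$\square$

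\section{Proof of Theorem~\ref{thm:dpav}}\label{app:dpav}

\subsection{Sufficiency of \eqref{eq:W}}

Padding with zeros shows that the optimal value of $(P_k)$ is non-increasing in $k$, where $(P_0)$ has value $0$. Let $k$ be the least index at which it equals the value of \eqref{eq:P}. If $k=0$, then $\bu^0$ is optimal. Otherwise let $\bx$ be the greatest minimizer of $(P_k)$. We show that $\bx$ is the PAV output for $(P_k)$, so that $\bu^k$ is optimal.

By minimality of $k$, we have $\sum_{l=i}^kF_l(x_l)<0$ for every $i\le k$. In particular $x_k>0$. Hence the value of each maximal block $A$ of $\bx$ is a zero of $f_A$.

Fix a maximal block $A$, with first index $i$ and value $s$. Then $\sum_{l=i}^kx_lf_l(x_l)=0$. Summing \eqref{eq:id} over $l\in\iv{i}{k}$ gives the first inequality in
\[
\sum_{l=i}^kx_l^2\;>\;\sum_{l=i}^kx_l^2\lambda_l\kappa(x_l)\;\ge\;\kappa(s)\sum_{l=i}^kx_l^2\lambda_l\;\ge\;\kappa(s)\,\bar\lambda_{i:k}\sum_{l=i}^kx_l^2 .
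\]
The second holds because $\kappa$ is non-increasing. The third is Chebyshev's sum inequality for the non-increasing sequences $(x_l^2)$ and $(\lambda_l)$. Therefore
\[
s>M(\bar\lambda_{i:k})\ge M(\bar\lambda_{i:p})\ge m(\lambda_i),
\]
and $f_l$ is non-decreasing on $[s,\infty)$ for every $l\in A$.

By Theorem~\ref{thm:char}(i) applied to $(P_k)$, the block $A$ is a union $B_a\cup\dots\cup B_c$ of PAV blocks, with $s\le b_c\le\dots\le b_a$. Slightly raising $\bx$ on $B_a$ is feasible. It strictly increases the cost, since $\bx$ is the greatest minimizer. So $f_{B_a}$ takes positive values arbitrarily close to $s$ on the right. Being non-decreasing, it is positive on $(s,\infty)$. Thus $b_a\le s$, and the PAV output equals $s$ on $A$.

\subsection{Necessity of \eqref{eq:W}}

Suppose $z:=m(\lambda_i)>M(\bar\lambda_{i:p})$ for some $i$. Start from the non-increasing data $y_l=z+\lambda_l\psi_0'(z)$, $l\ge i$. Then $f_l(z)=0$, and $f_l\ge0$ on $[z,\infty)$ because $z\ge m(\lambda_l)$. Also $f_i>0$ on $(0,z)$, and \eqref{eq:id} gives $F_{i:p}(z)<0$.

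Now decrease $y_{i+1},\dots,y_p$ by a small $\varepsilon\in(0,z)$, which adds $\varepsilon$ to the corresponding $f_l$. For $t\in(0,z)$ close enough to $z$, we obtain
\begin{equation}\label{eq:n1}
F_{i:p}(z)<0,\qquad F_i(t)<\min_{[z,\infty)}F_i,\qquad\min_{[t,\infty)}f_l>0\quad(l>i).
\end{equation}
Choose $w$, and then $y_1=\dots=y_{i-1}\ge y_i$, large enough that
\begin{equation}\label{eq:n2}
w>y_i,\qquad f_l(w)<0\ \text{ and }\ F_l(z)<0\quad(l<i).
\end{equation}
Finally, add to $\by$ any sufficiently small vector with $\delta_1>\dots>\delta_p>0$. The strict inequalities \eqref{eq:n1} and \eqref{eq:n2} persist, and $f_i(z)\le0$. The resulting inputs form a non-empty open set contained in $\K_p^+$.

For such an input, every block inside $\iv{1}{i-1}$ has $\chi\ge w$, every block inside $\iv{i+1}{p}$ has $\chi\le t$, and $z\le\chi(\{i\})\le y_i<w$. So PAV never merges $\{i\}$ with a neighbour, whichever prefix it is run on.
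\begin{itemize}
\item If $k\ge i$, then $u^k_i\ge z$ and all later entries are at most $t$. Lowering $u^k_i$ to $t$ is feasible, and strictly decreases the cost by \eqref{eq:n1}.
\item If $k<i$, the first $k$ entries of $\bu^k$ are at least $w>z$. Replacing the zeros by $z$ is feasible, and changes the cost by $\sum_{l=k+1}^{i-1}F_l(z)+F_{i:p}(z)<0$.
\end{itemize}
Hence no candidate is a global minimizer.\hfill$\square$

\end{document}
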